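\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Definition}[Theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\artanh}{\operatorname{artanh}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}

\title{The limits of subgraph counts for testing the uniformity of a random geometric graph}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a random geometric graph, $n$ latent points are drawn from a density $f$ on the $m$-dimensional torus, and points within distance $r_n$ are joined. Yuan recently tested whether $f$ is uniform by counting short paths and cycles. We determine, for fixed $m$, how much can be gained from other subgraphs. Consider all tests that threshold a polynomial of bounded degree in any number of counts of connected subgraphs of diameter at most $D$, where $D$ may grow with $n$. If $nr_n^m\ge1$, none of these tests detects the density $1+\eps\cos(2\pi x_1)$ when $\eps=o(n^{-1/2}(Dr_n)^{-m/4})$. This is a bound on error probabilities, with no condition on the coefficients or the null distribution of the statistic. If $nr_n^m/\log n\to\infty$, a test built from Chebyshev polynomials of the graph Laplacian attains this rate over Sobolev classes of densities bounded above and below. It uses subgraphs with at most $D$ edges, and works from $D=2$ until the rate reaches the classical one for observed positions. We also prove a weaker lower bound for the sign of an arbitrary polynomial in the adjacency matrix. For $r_n=n^{-\alpha}$ with $0<\alpha<1/m$, it yields an alternative that is detected in $O(n^2)$ arithmetic operations, but not by the sign of any polynomial of degree $n^{\alpha/2-\delta}$, for any fixed $\delta>0$.
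\end{abstract}

\section{Introduction}

Many networks are shaped by a geometry that is not observed. Random geometric graphs (RGGs) describe them by giving each node a random latent position and joining nearby nodes \cite{P03,DC23}. The positions are usually taken to be uniform, although nonuniform densities fit some data better \cite{PBGKL23}.

When the positions are observed, testing their uniformity is a classical problem. For densities of smoothness $s$ in dimension $m$, the smallest detectable $L^2$ distance from uniformity has order $n^{-2s/(4s+m)}$ \cite{I87,APS18}. Tests based on the number and lengths of the edges of an RGG are studied in \cite{ENS20}. Yuan \cite{Y25} considered the case in which only the adjacency matrix is available. The statistic in \cite{Y25} combines the numbers of edges, 2-paths, 3-paths and 6-cycles. It is asymptotically normal under uniformity and consistent against each fixed continuous alternative. No lower bound is given there.

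Subgraph counts are a standard source of network tests \cite{BDER16,GL17}, and the choice of subgraph can change the detection threshold \cite{BB24}. This raises a question: how much can the uniformity test be improved by counting other subgraphs, or larger ones?

In this paper, we answer the question for tests that threshold a polynomial of bounded degree in subgraph counts. Let $r_n$ be the connection radius, and allow all connected subgraphs of diameter at most $D$. When the average degree grows faster than $\log n$ and $2\le D\le n^{-2/(4s+m)}/r_n$, the optimal separation rate of these tests, over a Sobolev class of densities bounded above and below, is
\begin{equation}\label{rho}
\rho_n=n^{-1/2}(Dr_n)^{-m/4}.
\end{equation}
Thus subgraphs of bounded size cannot go below $n^{-1/2}r_n^{-m/4}$, however many are used. Improving this rate by a factor $K$ takes subgraphs of diameter of order $K^{4/m}$, and subgraphs with that many edges suffice. At the largest value of $D$ above, the graph gives the same rate as the positions themselves. We also prove two lower bounds for general polynomials in the adjacency matrix. One bounds their signal-to-noise ratio at the scale (\ref{rho}). The other bounds their error probabilities at a smaller scale.

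The signal-to-noise ratio is the usual criterion of the low-degree method \cite{H18,KWB22}. A small ratio does not by itself prevent a thresholded polynomial from being a good test, and bounds on error probabilities are recent. See \cite{DKLP25} for non-Gaussian component analysis, \cite{HKKLMT26} for a single subgraph count of a noisy matrix under a Gaussian null, and \cite{Yu26} for a study of polynomial threshold tests on random regular graphs. Efficient algorithms are known to outperform low-degree polynomials in other problems \cite{KM22,M26}. Our null distribution has dependent edges, so it lies outside the low-degree conjecture of \cite{H18}.

Our lower bounds move pieces of the torus to distant locations, which changes the graph only near the cuts. This idea goes back to Minsky and Papert's proofs that perceptrons cannot recognize connectivity \cite{MP69}. We combine it with Ingster's mixture \cite{I87}, the regularity method for polynomials \cite{DSTW14,MOO10}, and the parity bound of \cite{ABFR94}. Our test uses the familiar fact that Chebyshev polynomials accelerate diffusion on a graph \cite{CFM94}.

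Section 2 defines the model and the tests. Section 3 states the results and gives an example. Section 4 contains the proofs.

\medskip
\noindent{\bf Notation:} The dimension $m$ is fixed, and $D=D_n$ is a positive integer that may depend on $n$. We write $[n]=\{1,\dots,n\}$, and $a_n=\omega(b_n)$ if $b_n=o(a_n)$. The indicator of an event $E$ is $I[E]$, and $\one$ is a vector of ones. For a function on the torus, $\|\cdot\|_q$ is the $L^q$ norm and $\hat f(\xi)$, $\xi\in\mathbb{Z}^m$, are the Fourier coefficients. For vectors and matrices, $\|\cdot\|$ is the Euclidean or operator norm. Positive constants $c,C$ depend only on fixed parameters and may change between lines.

\section{Model and hypotheses}

We use the model of \cite{Y25}. Let $\mathbb{T}^m=\mathbb{R}^m/\mathbb{Z}^m$, with distance
\[
d(x,y)=\max_{1\le l\le m}\min\{|x_l-y_l|,1-|x_l-y_l|\},\qquad x,y\in[0,1)^m.
\]

\begin{Definition}
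Let $r_n\in(0,1/2)$, and let $X_1,\dots,X_n$ be independent with density $f$ on $\mathbb{T}^m$. The random geometric graph has adjacency matrix $A_{ij}=I[d(X_i,X_j)\le r_n]$ for $i\ne j$, and $A_{ii}=0$.
\end{Definition}

Only $A$ is observed. We write $\PP_f,\E_f$ for probability and expectation, and $\PP_0,\E_0$ when $f=1$. Fix $s>0$ and $B\ge2$. Let $\mathcal{F}_s$ be the set of densities with
\[
B^{-1}\le f\le B,\qquad \sum_{\xi}|\xi|^{2s}|\hat f(\xi)|^2\le B^2.
\]
The hypotheses are
\begin{equation}\label{hyp}
H_0:f=1,\hskip 1.5cm H_1:f\in\mathcal{F}_s,\ \ \|f-1\|_2\ge\eps_n.
\end{equation}

Identify a graph $H$ on a subset of $[n]$ with its edge set, and put $A^H=\prod_{\{i,j\}\in H}A_{ij}$.

\begin{Definition}
A statistic is \emph{$D$-local} if it is a constant plus a linear combination of monomials $A^H$ with $H$ connected and of diameter at most $D$. The class $\mathcal{T}(D,t)$ consists of all tests
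\[
\Psi=I[Q(S_1,S_2,\dots)>0],
\]
where $S_1,S_2,\dots$ are finitely many $D$-local statistics and $Q$ is a real polynomial of degree at most $t$. The test rejects $H_0$ when $\Psi=1$.
\end{Definition}

The number of statistics and all coefficients are unrestricted. They may depend on $n$, on $r_n$, on the node labels and on the alternative. Since $A$ takes finitely many values, replacing $>$ by $\ge$ gives the same class.

The count of any connected graph of diameter at most $D$ is $D$-local. A sum over nodes of arbitrary functions of their radius-$h$ neighborhoods is $(2h+2)$-local, as one sees by expanding the indicator of each possible neighborhood.

The test of \cite{Y25} rejects when $2T_n^2\ge Z_{\alpha/2}^2\,n^{10}\bar A_n^2\hat\sigma_{n2}^2$. Here $Z_{\alpha/2}$ is a normal quantile, $T_n$ is quadratic in the counts of paths with at most three edges, $\bar A_n$ is the edge density, and $\hat\sigma_{n2}^2$ is a multiple of the number of 6-cycles. This test therefore belongs to $\mathcal{T}(3,4)$.

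Let $\tau=(1/2,0,\dots,0)$. We call a density \emph{antisymmetric} if $f(x+\tau)-1=1-f(x)$ for all $x$. The main example is $1+\eps\cos(2\pi x_1)$.

\section{Lower bounds and an optimal subgraph test}

Our main lower bound says that below the scale (\ref{rho}), the power of every test in $\mathcal{T}(D,t)$ is asymptotically equal to its Type I error.

\begin{Theorem}\label{thm1}
Fix $t\ge1$ and suppose $nr_n^m\ge1$. Let $f_n$ be antisymmetric densities with $\|f_n-1\|_\infty=o(\rho_n)$. Then
\[
\sup_{\Psi\in\mathcal{T}(D,t)}\big|\E_{f_n}\Psi-\E_0\Psi\big|\to0.
\]
\end{Theorem}

For fixed $f$, the statistic of \cite{Y25} is shown there to grow like $nr_n^{m/2}\Delta_f$, where $\Delta_f=\int f^4\int f^2-(\int f^3)^2$. Since $\Delta_f\sim\|f-1\|_2^2$ as $\|f-1\|_\infty\to0$, this suggests a detection scale of $n^{-1/2}r_n^{-m/4}$. Theorem \ref{thm1} proves that neither that test nor any other with bounded $D$ and $t$ can go below it.

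The same scale limits the signal-to-noise ratio. Here we need no symmetry of $f$ and no bound on the number of components of a monomial.

\begin{Theorem}\label{thm2}
Let $P$ be a linear combination of monomials $A^H$ in which every connected component of $H$ has diameter at most $D$. In particular, $P$ may be any polynomial of degree at most $D$ in the entries of $A$. If $f$ is a density with $y:=8n(2Dr_n)^{m/2}\|f-1\|_4^2\le1$, then
\[
|\E_fP-\E_0P|\le y\sqrt{\Var_0(P)}.
\]
\end{Theorem}

At a smaller scale, we can also bound the error probabilities of arbitrary polynomials.

\begin{Theorem}\label{thm3}
Suppose $D^2r_n=o(1)$. Let $f_n$ be antisymmetric densities with
\[
\|f_n-1\|_\infty=o\left(n^{-1/2}(D^2r_n)^{-m/(2m+4)}\right).
\]
Then $\PP_{f_n}(P(A)>0)-\PP_0(P(A)>0)\to0$, uniformly over all real polynomials $P$ of degree at most $D$.
\end{Theorem}

We do not know whether the scale in Theorem \ref{thm3} can be raised to $\rho_n$.

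Next we construct a test that matches Theorem \ref{thm1}. Degrees estimate $f$ at spatial scale $r_n$. We smooth them to scale $Dr_n$ with a polynomial in the graph Laplacian. Let $D\ge2$ and put
\[
p=(2r_n)^m,\qquad \Lambda=8Bnp,\qquad N=\lfloor n/3\rfloor,\qquad k=1+\lfloor(D-2)/m\rfloor.
\]
Let $\mathrm{Ch}_j$ be the Chebyshev polynomial given by $\mathrm{Ch}_j(\cos\theta)=\cos j\theta$, and define
\begin{equation}\label{filter}
q(x)=\Big(\frac1{k^2}\sum_{a,b=0}^{k-1}\mathrm{Ch}_{|a-b|}(1-2x)\Big)^m.
\end{equation}
This is a power of the Fej\'er kernel. It has degree at most $D-2$, and $q(0)=1$.

Choose disjoint sets $J_0,J_1,J_2\subset[n]$ of size $N$. Let $L$ be the Laplacian (degree matrix minus adjacency matrix) of the graph induced on $J_0$. For $l=1,2$, let $d_l\in\mathbb{R}^{J_0}$ have entries $\sum_{j\in J_l}A_{ij}$. Define
\begin{equation}\label{stat}
\Pi=q(L/\Lambda)-\frac{\one\one^T}{N},\qquad W_J=\frac{d_1^T\,\Pi\,d_2}{N^3p^2}.
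\end{equation}
The resulting test is Algorithm 1.

\begin{table}[h]
\centering
\begin{tabular}{l}
\hline
\textit{Input:} The matrix $A$, the parameters $p,B,D$, and a separation $\eps_n$.\\
1. Split the nodes, and form $L$, $d_1$ and $d_2$.\\
2. Compute $\Pi d_2$ by the Chebyshev recurrence, and then $W_J$ in (\ref{stat}).\\
3. Reject $H_0$ if $W_J>\eps_n\rho_n$.\\
\hline
\end{tabular}
\caption{Algorithm 1: The smoothed degree test.}
\end{table}

Step 2 takes at most $D$ multiplications of a vector by $L$. If the graph has $e$ edges, this is $O(D(n+e))$ arithmetic operations. Under the assumptions of Theorem \ref{thm4} below, it is $O(n^2)$ with probability tending to one.

To obtain ordinary subgraph counts, let $W_n$ be the average of $W_J$ over all splits. For $u\ge1$, every monomial in $(L^u)_{ii'}$ is a connected graph with at most $u$ edges that contains $i$ and $i'$. So the monomials of $W_J$ are connected graphs with at most $D$ edges, together with pairs of disjoint edges. The number of such pairs is $\binom e2$ minus the number of 2-paths. Hence $W_n$ is a linear combination of $e^2$ and the counts of connected graphs with at most $D$ edges. Thresholding $W_n$ gives a test in $\mathcal{T}(D,2)$.

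\begin{Theorem}\label{thm4}
Suppose $r_n=o(1)$, $nr_n^m=\omega(\log n)$ and $2\le D\le1/r_n$. Let $f_n$ be densities with $B^{-1}\le f_n\le B$ and $\|f_n-1\|_2=\omega(\rho_n)$. Assume that, for some $\delta_n\to0$,
\begin{equation}\label{spec}
\sum_{|\xi|>\delta_n/(Dr_n)}|\hat f_n(\xi)|^2=o\big(\|f_n-1\|_2^2\big).
\end{equation}
Then the following hold for both $W=W_J$ and $W=W_n$.
\begin{enumerate}
\item[(a)] Under $H_0$, $W=O_P(\rho_n^2)$.
\item[(b)] $\PP_{f_n}\big(W\ge\|f_n-1\|_2^2/(4B)\big)\to1$.
\item[(c)] If also $D=o(nr_n^m)$, then $\E_0W^2=O(\rho_n^4)$ and $\E_{f_n}W=\omega(\rho_n^2)$.
\end{enumerate}
\end{Theorem}

Part (c) shows that the scale in Theorem \ref{thm2} is sharp in that range of $D$. Parts (a) and (b), with Theorem \ref{thm1}, give the optimal rate for (\ref{hyp}).

\begin{Corollary}\label{cor}
Fix $t\ge2$. Suppose $nr_n^m=\omega(\log n)$ and $2\le D\le n^{-2/(4s+m)}/r_n$. Then
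\[
\inf_{\Psi\in\mathcal{T}(D,t)}\Big\{\E_0\Psi+\sup_{f\in\mathcal{F}_s,\ \|f-1\|_2\ge\eps_n}\E_f(1-\Psi)\Big\}\to
\begin{cases}1,&\eps_n=o(\rho_n),\\ 0,&\eps_n=\omega(\rho_n).\end{cases}
\]
The same holds if only connected subgraphs with at most $D$ edges are allowed.
\end{Corollary}

For the largest permitted $D$, the rate $\rho_n$ has the classical order $n^{-2s/(4s+m)}$.

\subsection{An example}

Let $m=2$, $r_n=n^{-2/5}$ and $f_n=1+n^{-\gamma}\cos(2\pi x_1)$, where $3/10<\gamma<1/2$. Then $\rho_n=n^{-3/10}D^{-1/2}$. For fixed $t$, every test in $\mathcal{T}(D,t)$ with $D=o(n^{2\gamma-3/5})$ is asymptotically powerless. This includes the test of \cite{Y25}. Algorithm 1 is consistent if $D=\omega(n^{2\gamma-3/5})$ and $D=o(n^{2/5})$. For $\gamma=0.45$, the critical subgraph size is thus $n^{0.3}$, and Theorem \ref{thm3} rules out the sign of every polynomial of degree $o(n^{0.1})$.

For general $m$, let $r_n=n^{-\alpha}$ with $0<\alpha<1/m$, and let
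\[
f_n=1+n^{-1/2}(\log n)\cos(2\pi x_1).
\]
Algorithm 1 with $D=\lfloor r_n^{-1}(\log n)^{-1/m}\rfloor$ and $\eps_n=\|f_n-1\|_2$ is consistent, and it uses $O(n^2)$ operations with probability tending to one. By Theorem \ref{thm3}, for each fixed $\delta>0$, the sign of every polynomial of degree at most $n^{\alpha/2-\delta}$ is asymptotically powerless.

\section{Proofs of the main results}

Throughout, we write $r=r_n$, $R=Dr$, $f=f_n$, $g=f-1$ and $X=(X_1,\dots,X_n)$.

\subsection{Preliminary lemmas}

For an even integer $M$, cut the torus into half-open cubes of side $1/M$. A \emph{site} $z$ is a pair of cubes that differ by $\tau$. Their union $U_z$ has volume $v=2M^{-m}$. The sites form the discrete torus $\mathcal{Z}=\mathbb{Z}_{M/2}\times\mathbb{Z}_M^{m-1}$, which we equip with the maximum distance.

For $\sigma\in\{\pm1\}^{\mathcal{Z}}$ and $x\in U_z$, let $\theta_\sigma x=x$ if $\sigma_z=1$, and $\theta_\sigma x=x+\tau$ otherwise. This is a measure-preserving action of the group $\{\pm1\}^{\mathcal{Z}}$. We apply it to configurations point by point. If $f$ is antisymmetric, then $\theta_\sigma X$ is an independent sample from
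\[
f_\sigma=1+\sum_z\sigma_z\,g\,I[\,\cdot\in U_z].
\]
The first lemma is Ingster's calculation \cite{I87}.

\begin{Lemma}\label{mix}
Let $f$ be antisymmetric with $\|g\|_\infty\le\eps$, and let $\sigma$ be uniform and independent of $X$. The total variation distance between the law of $\theta_\sigma X$ and that of a uniform sample is at most $(\exp(n^2\eps^4v/2)-1)^{1/2}$.
\end{Lemma}

\begin{proof}
Put $\gamma_z=\int_{U_z}g^2\le\eps^2v$, and let $\sigma^*$ be an independent copy of $\sigma$. One plus the chi-square divergence equals
\[
\E\Big(1+\sum_z\sigma_z\sigma_z^*\gamma_z\Big)^n\le\prod_z\cosh(n\gamma_z)\le\exp(n^2\eps^4v/2).\qedhere
\]
\end{proof}

The next two lemmas concern polynomials $P(\sigma)=\sum_Vc_V\sigma_V$, where $\sigma_V=\prod_{z\in V}\sigma_z$ and $\sigma$ is uniform. Put $\|P\|^2=\sum_Vc_V^2$ and $\mathrm{Inf}_z(P)=\sum_{V\ni z}c_V^2$. We use three published facts about a nonzero $P$ of degree at most $\kappa$. In them, $G$ is a standard Gaussian vector.
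\begin{enumerate}
\item[(F1)] $\E P(\sigma)^4\le9^\kappa\|P\|^4$ (Bonami's lemma, \cite[Chapter 9]{O14}).
\item[(F2)] If $\Var P>0$ and $\max_z\mathrm{Inf}_z(P)\le\delta\Var P$, the distribution functions of $P(\sigma)$ and $P(G)$ differ by at most $C_\kappa\delta^{1/(8\kappa)}$ \cite[Theorem 2.1]{MOO10}.
\item[(F3)] $\PP(|P(G)|\le\gamma\|P\|)\le C_\kappa\gamma^{1/\kappa}$ for all $\gamma>0$ \cite{CW01}.
\end{enumerate}

The following is a form of the regularity lemma of \cite{DSTW14}. We prove the version that we need.

\begin{Lemma}\label{tree}
For each $\kappa$ and $\eta>0$, there are $K,\gamma>0$ with the following property. Every polynomial $P$ of degree at most $\kappa$ has a decision tree of depth at most $K$ such that
\[
\PP\big(|P(\sigma)|<\gamma\|P_\ell\|\big)\le\eta,
\]
where $P_\ell$ is the restriction of $P$ to the leaf $\ell$ reached by $\sigma$.
\end{Lemma}

\begin{proof}
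Fix $0<\delta\le1/16$. Call a polynomial regular if all its influences are at most $\delta$ times its squared norm. Starting from $P\ne0$, query a variable of largest influence whenever the current restriction is irregular, for at most $j=\lceil2\kappa/\delta\rceil$ steps. Let $E$ be the event that the final restriction is irregular. All $j$ queries are made on $E$.

The total influence $\sum_V|V|c_V^2$ is initially at most $\kappa\|P\|^2$. A query lowers it, on average, by the influence of the queried variable. That influence exceeds $\delta$ times the conditional mean of $P^2$ at the current node. Summing over the steps gives
\[
\kappa\|P\|^2\ge\delta j\,\E[P^2;E].
\]
Thus $\E[P^2;E^c]\ge\|P\|^2/2$. By Cauchy--Schwarz and (F1), $\PP(E^c)\ge9^{-\kappa}/4$. Repeating the construction at irregular leaves a bounded number of times makes their total probability at most $\eta/2$.

Consider a regular leaf. If $P_\ell=0$, the event in the lemma is empty there. Otherwise normalize $\|P_\ell\|=1$, and let $\gamma\le1/2$. If $\Var P_\ell\le\sqrt\delta$, then $|\E P_\ell|\ge3/4$, and Chebyshev's inequality gives $\PP(|P_\ell|<\gamma)\le16\sqrt\delta$. If $\Var P_\ell>\sqrt\delta$, every influence is at most $\sqrt\delta\Var P_\ell$. Then (F2) and (F3) bound this probability by $C_\kappa(\delta^{1/(16\kappa)}+\gamma^{1/\kappa})$. Choose $\delta$ and $\gamma$ so that both bounds are at most $\eta/2$.
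\end{proof}

Independent signs with means $b_z$ are close to uniform signs in total variation only when $\sum b_z^2$ is small. The key lemma says that a small $\sum b_z^4$ suffices for polynomials whose monomials have no isolated variable.

\begin{Lemma}\label{spin}
For each $\kappa$ and $\eta>0$, there is $\beta>0$ with the following property. Let $\Gamma$ be a finite graph of maximum degree at most $\kappa$. Let $P=\sum_Vc_V\sigma_V$, where each vertex set $V$ in the sum has $|V|\le\kappa$ and induces a subgraph $\Gamma[V]$ without isolated vertices. Let $\sigma'$ have independent $\pm1$ coordinates with means $b_z$, where $\sum_zb_z^4\le\beta^4$. Then
\[
\big|\PP(P(\sigma')>0)-\PP(P(\sigma)>0)\big|\le2\eta.
\]
\end{Lemma}

\begin{proof}
Take $K,\gamma$ and the tree from Lemma \ref{tree}, and let $\beta\le1$. Note that $|b_z|\le\beta$. Couple the signs, independently over $z$, so that $\PP(\sigma_z\ne\sigma'_z)=|b_z|/2$. Run the tree on $\sigma$, revealing the pair $(\sigma_z,\sigma'_z)$ at each query. With probability at least $1-K\beta$, all revealed pairs agree. Condition on such an outcome, with leaf $\ell$. The unrevealed pairs keep their original joint law.

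Write $P_\ell=\sum_Va_V\sigma_V$. Let $S$ be the set of neighbors of the queried vertices, so $|S|\le K\kappa$. If $a_V\ne0$, every isolated vertex of $\Gamma[V]$ lies in $S$.

Put $\tilde\sigma=\sigma'-b$. Its coordinates are centered, with $\E\tilde\sigma_z^2\le1$ and $\E\sigma_z\tilde\sigma_z=1-|b_z|$. The variables $\tilde\sigma_V-\sigma_V$ are orthogonal for different $V$. Therefore
\begin{equation}\label{st1}
\E\big(P_\ell(\tilde\sigma)-P_\ell(\sigma)\big)^2\le2\kappa\beta\|P_\ell\|^2.
\end{equation}
Next, with $b_Y=\prod_{z\in Y}b_z$,
\[
P_\ell(\sigma')-P_\ell(\tilde\sigma)=\sum_U\tilde\sigma_U\sum_{Y\in\mathcal{Y}(U)}a_{U\cup Y}b_Y,
\]
where $\mathcal{Y}(U)$ consists of the nonempty sets $Y$ disjoint from $U$ with $a_{U\cup Y}\ne0$. By orthogonality and Cauchy--Schwarz,
\begin{equation}\label{st2}
\E\big(P_\ell(\sigma')-P_\ell(\tilde\sigma)\big)^2\le2^\kappa\|P_\ell\|^2\max_{|U|\le\kappa}\sum_{Y\in\mathcal{Y}(U)}b_Y^2.
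\end{equation}

For $Y\in\mathcal{Y}(U)$, each component $Z$ of $\Gamma[Y]$ is of one of two kinds. It may be a single vertex that lies in $S$ or is adjacent to $U$. There are at most $(K+\kappa)\kappa$ such vertices, each with $b_Z^2\le\beta^2$. Otherwise $Z$ is a connected set with $2\le|Z|\le\kappa$, and then $b_Z^2\le\max_{z\in Z}b_z^4$. Each vertex lies in at most $C_\kappa$ sets of this second kind. So the sum of $b_Z^2$ over all possible components is at most $C\beta^2$, and
\[
\sum_{Y\in\mathcal{Y}(U)}b_Y^2\le\prod_Z(1+b_Z^2)-1\le C\beta^2.
\]
Now (\ref{st1}) and (\ref{st2}) give $\E(P_\ell(\sigma')-P_\ell(\sigma))^2\le C\beta\|P_\ell\|^2$, with $C=C(\kappa,\eta)$.

If $P_\ell=0$, the two indicators $I[P(\sigma)>0]$ and $I[P(\sigma')>0]$ agree. Otherwise they can differ only if $|P_\ell(\sigma)|<\gamma\|P_\ell\|$ or $|P_\ell(\sigma')-P_\ell(\sigma)|\ge\gamma\|P_\ell\|$. Their total probability of disagreement is therefore at most $K\beta+\eta+C\beta/\gamma^2$. This is at most $2\eta$ for small $\beta$.
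\end{proof}

\subsection{Proof of Theorem \ref{thm1}}

Let $\eps=\|g\|_\infty$. Since $\rho_n\le n^{-1/4}$, we may assume $\eps\le1/2$. Along indices with $R>1/20$, we have $n\eps^2\to0$. The chi-square divergence between the laws of $X$ is then at most $(1+\eps^2)^n-1\to0$, which proves the claim. So assume $R\le1/20$, and take $M=2\lfloor1/(2R)\rfloor$. Then $R\le1/M\le2R$. Hence
\[
nv\ge1,\qquad \zeta_n:=n^2\eps^4v\to0.
\]

\emph{Step 1: The two hypotheses as two laws on signs.} Draw $X$ with joint density $F(x)=\prod_if(x_i)$. Let $\sigma$ be uniform and independent of $X$. By Lemma \ref{mix}, $\theta_\sigma X$ is within $o(1)$ of a uniform sample in total variation.

Given $X$, draw $\sigma'$ with probability $F(\theta_{\sigma'}X)/Z(X)$, where $Z(x)=\sum_\sigma F(\theta_\sigma x)$. The function $Z$ is invariant under the action. So $\theta_{\sigma'}X$ has density
\[
\sum_\sigma F(\theta_\sigma x)\frac{F(x)}{Z(x)}=F(x).
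\]
By antisymmetry, $F(\theta_{\sigma'}X)=\prod_z\prod_{i:X_i\in U_z}(1+\sigma'_zg(X_i))$. Given $X$, the coordinates of $\sigma'$ are therefore independent, with means
\[
b_z=\tanh\Big(\sum_{i=1}^nY_{iz}\Big),\qquad Y_{iz}=I[X_i\in U_z]\artanh g(X_i).
\]
Antisymmetry also gives $\PP_f(X_i\in U_z)=v$ and $|\E Y_{iz}|=\int_{U_z}g\artanh g\le2\eps^2v$. Moreover $|Y_{iz}|\le2\eps$. Using $|\tanh u|\le|u|$ and expanding the fourth moment of an independent sum,
\begin{equation}\label{b4}
\E\sum_zb_z^4\le\frac Cv\big[(n\eps^2v)^4+(n\eps^2v)^2+n\eps^4v\big]\le C(\zeta_n^2+\zeta_n)\to0.
\end{equation}

\emph{Step 2: The test as a polynomial in the signs.} Fix a configuration $x$, and let $H$ be connected with diameter at most $D$. Suppose that $\sigma\mapsto A^H(\theta_\sigma x)$ is not identically zero. Then, for some $\sigma$, the points $\theta_\sigma x_i$ indexed by the nodes of $H$ are pairwise within distance $R$. The action preserves the site of each point, so their sites are pairwise within distance one. The function depends only on the signs at these sites. It is also even, because $\theta_{-\sigma}x$ is the translate of $\theta_\sigma x$ by $\tau$.

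Consequently, every $D$-local statistic of $\theta_\sigma x$ is a combination of characters $\sigma_V$ with $|V|$ even and $\operatorname{diam}V\le1$. For a test in $\mathcal{T}(D,t)$, the polynomial $Q(S_1,S_2,\dots)$ is then a combination of characters whose index $V$ is a symmetric difference of at most $t$ such sets. In particular, $|V|\le3^mt$.

Group these sets into classes that are connected through intersections. Different classes have disjoint unions, and each union has diameter at most $t$. The symmetric difference within each class has even size. Hence every element of $V$ is within distance $t$ of another element of $V$.

Let $\Gamma$ join distinct sites at distance at most $t$. We have shown that the polynomial has the form required by Lemma \ref{spin}, with $\kappa=\max\{3^mt,(2t+1)^m\}$. Apply that lemma conditionally on $X$. For each $\eta>0$, Step 1 gives
\[
|\E_f\Psi-\E_0\Psi|\le2\eta+\PP\Big(\sum_zb_z^4>\beta^4\Big)+o(1),
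\]
uniformly over $\Psi\in\mathcal{T}(D,t)$. The theorem follows from (\ref{b4}). \qed

\subsection{Proof of Theorem \ref{thm2}}

Take the Hoeffding decomposition under $\PP_0$,
\[
P=\sum_{S\subset[n]}P_S,\qquad P_S=\sum_{T\subset S}(-1)^{|S\setminus T|}\E_0[P\mid X_T].
\]
Then $\Var_0P=\sum_{S\ne\emptyset}\E_0P_S^2$.

Suppose $i\in S$, and both $x_i$ and $x_i'$ are farther than $R$ from every $x_j$ with $j\in S\setminus\{i\}$. We claim that replacing $x_i$ by $x_i'$ does not change $P_S$. Indeed, $\E_0[A^H\mid X_T]$ factors over the components of $H$. Suppose that $i\in T$ lies in one of them. If this component has no other node in $T$, its factor is constant by translation invariance. Otherwise the factor is zero at both $x_i$ and $x_i'$, since the component has diameter at most $D$. This proves the claim.

Let $X,X'$ be independent uniform samples. Each $P_S$ integrates to zero in each of its variables, and $\int g=0$. Therefore
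\begin{equation}\label{swap}
\E_fP_S=\E_0\Big[P_S\prod_{i\in S}g(X_i)\Big]=\E\Big[P_S(X)\prod_{i\in S}\big(g(X_i)-g(X_i')\big)\Big].
\end{equation}
Link distinct $i,j\in S$ if a point of $\{X_i,X_i'\}$ is within distance $R$ of a point of $\{X_j,X_j'\}$. Consider the event that $i$ is the smallest index without a link. Exchanging $X_i$ and $X_i'$ preserves this event and, by the claim, reverses the sign of the last integrand in (\ref{swap}). The event thus contributes zero.

Let $\nu(dx,dx')=(g(x)-g(x'))^2dx\,dx'$. Let $a_k$ be the $\nu^{\otimes k}$-measure of the set on which each of $k$ indices has a link. By Cauchy--Schwarz, $|\E_fP_S|^2\le a_{|S|}\E_0P_S^2$. A second application gives
\begin{equation}\label{adv}
|\E_fP-\E_0P|^2\le\Var_0(P)\sum_{k\ge1}\frac{n^k}{k!}a_k.
\end{equation}

Both marginals of $\nu$ have density $w=g^2+\|g\|_2^2$, and $\|w\|_2\le2\|g\|_4^2$. Put $\bar w(x)=\int_{d(x,u)\le R}w(u)\,du$ and $V=(2R)^m$. Young's inequality gives $\|\bar w\|_\infty\le V^{1/2}\|w\|_2$ and $\|\bar w\|_2\le V\|w\|_2$. For $j\ge2$, the set on which the links among $j$ given indices contain a spanning star has measure at most
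\[
j\int\big(2\bar w(x)+2\bar w(x')\big)^{j-1}d\nu\le j4^{j-1}\int\bar w^{j-1}w\le j4^{j-1}\big(V^{1/2}\|w\|_2\big)^j\le\frac j4\Big(\frac yn\Big)^j.
\]
A graph without isolated vertices has a spanning forest of stars with at least two vertices each, namely any minimal edge cover. A union bound over set partitions and the exponential formula now give
\[
\sum_{k\ge1}\frac{n^k}{k!}a_k\le\exp\Big(\frac14\sum_{j\ge2}\frac{y^j}{(j-1)!}\Big)-1\le e^{y^2/2}-1\le y^2,
\]
since $y\le1$. Substituting in (\ref{adv}) completes the proof. \qed

\subsection{Proof of Theorem \ref{thm3}}

We first recall the parity bound of \cite{ABFR94}, with its proof. Let $y$ be uniform on $\{\pm1\}^K$, and let $\chi(y)=y_1\cdots y_K$. For every polynomial $h$ of degree at most $D<K$,
\begin{equation}\label{parity}
\big|\PP(h>0\mid\chi=1)-\PP(h>0\mid\chi=-1)\big|\le(D+1)/\sqrt K.
\end{equation}
After subtracting a small constant, we may assume that $h$ has no zeros on the cube. Let $E=\{h\chi<0\}$ and $j=\lfloor(K-D-1)/2\rfloor$. If $|E|<\sum_{i\le j}\binom Ki$, some nonzero multilinear polynomial $u$ of degree at most $j$ vanishes on $E$. Then $\E[hu^2\chi]>0$, which is impossible because $hu^2$ has degree less than $K$. Hence
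\[
\E[\chi\operatorname{sgn}h]=1-2\PP(E)\le\PP\big(j<\mathrm{Bin}(K,1/2)<K-j\big)\le(D+1)/\sqrt K.
\]
Applying this to $-h$ as well proves (\ref{parity}).

Let $a=\max\{1,\sqrt n\|g\|_\infty\}$. The assumptions give $D\sqrt r\,a^{1+2/m}\to0$. Choose $w_n\to\infty$ so slowly that $w_nD\sqrt r\,a^{1+2/m}\to0$. Put
\[
M=2\lceil w_na^{4/m}\rceil,\qquad K=\lceil w_nD^2\rceil,
\]
and use the cubes of side $1/M$. Let $\partial(x)$ be the distance from $x$ to the union of their boundaries. Define the layer of $x$ by
\[
\ell(x)=\min\{K,\lfloor\partial(x)/(2r)\rfloor\}.
\]
This function is invariant under translation by $\tau$. So $f^*=1+g\,I[\ell=K]$ is an antisymmetric density. The set $\{\ell<K\}$ has volume at most $4mKrM$, and hence $\int(\sqrt f-\sqrt{f^*})^2\le4mKrMa^2/n$. The Hellinger bound for product measures gives, for $\Psi=I[P(A)>0]$,
\begin{equation}\label{hell}
|\E_f\Psi-\E_{f^*}\Psi|\le2a\sqrt{mKrM}\le Cw_nD\sqrt r\,a^{1+2/m}\to0.
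\end{equation}

Fix $\sigma\in\{\pm1\}^{\mathcal{Z}}$. For $y\in\{\pm1\}^K$ and $x\in U_z$, define
\[
\phi_y(x)=\begin{cases}x+\tau,&\text{if }\sigma_z=-1\text{ and }y_1\cdots y_{\ell(x)}=-1,\\ x,&\text{otherwise,}\end{cases}
\]
where an empty product is one. This map is a measure-preserving involution. Let $X$ be a sample from $f^*$. Since $f^*=1$ outside the last layer, $\phi_yX$ is a sample from $f^*$ when $\chi(y)=1$, and a sample from $f^*_\sigma$ when $\chi(y)=-1$.

For a fixed configuration $x$, the entry $A_{ij}(\phi_yx)$ depends on at most one coordinate of $y$. To see this, note that it is identically zero unless $x_j$ is within distance $r$ of $x_i$ or $x_i+\tau$. In that case $|\ell(x_i)-\ell(x_j)|\le1$. If the two sites differ, both points lie in layer zero and neither moves. If the sites agree, the entry depends only on whether exactly one point moves. This never happens when the layers are equal. Otherwise it is determined by $y_l$, where $l=\max\{\ell(x_i),\ell(x_j)\}$.

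It follows that $y\mapsto P(A(\phi_yx))$ has degree at most $D$. Applying (\ref{parity}) and averaging over $X$, we obtain
\[
|\E_{f^*}\Psi-\E_{f^*_\sigma}\Psi|\le(D+1)/\sqrt K\le2/\sqrt{w_n}
\]
for every $\sigma$. By Lemma \ref{mix}, the average of $\E_{f^*_\sigma}\Psi$ over $\sigma$ differs from $\E_0\Psi$ by at most $(\exp(a^4M^{-m})-1)^{1/2}\to0$. Together with (\ref{hell}), this proves the theorem. \qed

\subsection{Proof of Theorem \ref{thm4}}

Put $\lambda=nr^m$, and note that $D/(m+1)\le k\le D$ and $\rho_n\ge n^{-1/2}$. For $x=\sin^2(\theta/2)$, the expression in parentheses in (\ref{filter}) equals $\sin^2(k\theta/2)/(k^2x)$. Also $1-\cos j\theta\le2j^2x$. Therefore
\begin{equation}\label{qb}
0\le q(x)\le\min\{1,(k^2x)^{-m}\},\qquad 1-q(x)\le2mk^2x,\qquad x\in[0,1].
\end{equation}

Cut the torus into cubes of side $1/M$, where now $M=\lceil2/r\rceil$. Let $E$ be the event that all degrees in the whole graph are at most $\Lambda/2$. Let $G$ be the event that all degrees in the graph induced on $J_0$ are at most $\Lambda/2$, and that every cube contains between $c\lambda$ and $C\lambda$ points of $X_{J_0}$. The event $G$ depends only on $X_{J_0}$. For suitable constants, Chernoff bounds give, under both hypotheses,
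\begin{equation}\label{bad}
\PP(E^c)+\PP(G^c)\le Cne^{-c\lambda}.
\end{equation}
This decays faster than any power of $n$. On either event, $\|L\|\le\Lambda$. Then the eigenvalues of $\Pi$ lie in $[0,1]$, and $|W_J|\le p^{-2}\le n^2$. In all cases, $\Pi\one=0$.

\emph{Step 1: Small eigenvalues.} Work on $G$. Points in the same cube, or in cubes sharing a face, are adjacent. For $y\in\mathbb{R}^{J_0}$, let $\bar y_z$ be its average over the cube $z$. Then
\[
y^TLy\ge c\lambda\sum_z\sum_{i:X_i\in z}(y_i-\bar y_z)^2+c\lambda^2\sum_{z\sim z'}(\bar y_z-\bar y_{z'})^2.
\]
The lattice Laplacian on $\mathbb{Z}_M^m$ has eigenvalues $\sum_l4\sin^2(\pi\xi_l/M)\ge16|\xi|_\infty^2/M^2$, for $|\xi|_\infty\le M/2$. Let $1\le K\le M/2$ be an integer. If $\bar y$ is orthogonal to all Fourier modes with $|\xi|_\infty<K$, it follows that $y^TLy\ge c\lambda(Kr)^2\|y\|^2$. This condition has codimension at most $(2K)^m$. By the min--max principle, there is a constant $x_*>0$ such that the eigenvalues $x_i$ of $L/\Lambda$ satisfy
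\[
|\{i:x_i\le x\}|\le C(1+x^{m/2}r^{-m}),\qquad 0\le x\le x_*.
\]
Split the spectrum at the points $4^jk^{-2}$, $j\ge0$. Using (\ref{qb}) and $kr\le1$, we get
\begin{equation}\label{trace}
\sum_{x_i\le x_*}q(x_i)^2\le C\sum_{j\ge0}4^{-2mj}\big(1+2^{mj}(kr)^{-m}\big)\le CR^{-m}.
\end{equation}

\emph{Step 2: The conditional variance.} Let $\mathcal{A}g(x)=p^{-1}\int_{d(x,y)\le r}g(y)\,dy$. Given $X_{J_0}$, the vectors $(A_{ij})_{i\in J_0}$ with $j\in J_1\cup J_2$ are independent and identically distributed. Their mean is $p(\one+u)$, where $u_i=\mathcal{A}g(X_i)$. Hence
\[
\mu:=\E[W_J\mid X_{J_0}]=u^T\Pi u/N.
\]
Let $\Sigma$ be their covariance matrix, so $\tr\Sigma\le Bnp$. On $G$, each ball of radius $r$ contains at most $C\lambda$ points of $X_{J_0}$. Their second moment matrix thus has nonnegative entries and row sums at most $Cp\lambda$. It follows that $\|\Sigma\|\le Cnp^2$.

In an orthonormal eigenbasis of $L$ containing the constant vector, (\ref{qb}) and (\ref{trace}) give
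\[
\tr(\Pi^2\Sigma)\le CR^{-m}\|\Sigma\|+(k^2x_*)^{-2m}\tr\Sigma\le Cnp^2R^{-m}.
\]
Also $\tr(\Pi\Sigma\Pi\Sigma)\le\|\Sigma\|\tr(\Pi^2\Sigma)$ and $u^T\Pi\Sigma\Pi u\le\|\Sigma\|N\mu$. Since $d_1$ and $d_2$ are conditionally independent, on $G$ we have
\begin{equation}\label{var}
\Var(W_J\mid X_{J_0})=\frac{2N^3p^2\,u^T\Pi\Sigma\Pi u+N^2\tr(\Pi\Sigma\Pi\Sigma)}{N^6p^4}\le C\Big(\frac\mu n+\rho_n^4\Big).
\end{equation}

\emph{Step 3: The conditional mean.} Under $H_0$, $\mu=0$. Under the alternative, put $\eps=\|g\|_2$. Since $\mathcal{A}$ is a contraction on $L^2$,
\begin{equation}\label{mup}
\E_f[\mu;G]\le\E_f\|u\|^2/N\le B\eps^2.
\end{equation}
Let $g_1$ be the projection of $g$ on the frequencies $|\xi|\le\delta_n/R$, and let $h=\mathcal{A}g_1$. On these frequencies, the Fourier multiplier of $\mathcal{A}$ tends to one uniformly. By (\ref{spec}), Parseval's identity and Cauchy--Schwarz,
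\[
\int h=0,\qquad \|h\|_2=(1-o(1))\eps,\qquad \|h\|_\infty^2\le CR^{-m}\eps^2=o(n\eps^2),
\]
and $\|h(\cdot+y)-h\|_2\le C\delta_n\eps/D$ for $|y|_\infty\le r$. Put $w_i=h(X_i)$ for $i\in J_0$. Then
\begin{equation}\label{energy}
\E_f\|u-w\|^2=o(N\eps^2),\qquad \E_f\,w^TLw\le CN^2p\,\delta_n^2\eps^2/D^2.
\end{equation}
Let $\bar w$ be the average of the $w_i$. On $G$, (\ref{qb}) gives
\[
\frac{w^T\Pi w}{N}\ge\frac1N\sum_i(w_i-\bar w)^2-\frac{2mk^2}{N\Lambda}w^TLw.
\]
The last term is $o_P(\eps^2)$ by (\ref{energy}). The variance of $N^{-1}\sum_iw_i^2$ is at most $B\|h\|_\infty^2\eps^2/N=o(\eps^4)$, and that of $\bar w$ is $O(\eps^2/n)$. So the first term on the right is $\Var_fh(X_1)+o_P(\eps^2)$. Finally,
\[
\Var_fh(X_1)=\min_a\int(h-a)^2f\ge\|h\|_2^2/B.
\]
Since $\|\Pi^{1/2}u\|\ge\|\Pi^{1/2}w\|-\|u-w\|$ on $G$, we conclude that
\begin{equation}\label{mlow}
\PP_f\big(\mu\ge\eps^2/(2B)\big)\to1.
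\end{equation}

\emph{Step 4: Conclusion.} By (\ref{var}), (\ref{mup}) and $\eps=\omega(\rho_n)$, we have $\E_f[|W_J-\mu|;G]=o(\eps^2)$. On $G$, $\mu\ge0$. The event $E\setminus G$ contributes negligibly to the expectations below, by (\ref{bad}) and $|W_J|\le n^2$. Hence (\ref{var}) and (\ref{mlow}) give, for $W=W_J$,
\begin{equation}\label{final}
\E_0[W^2;E]\le C\rho_n^4,\qquad \E_f\Big[\Big(\frac{\eps^2}{2B}-W\Big)_+;E\Big]=o(\eps^2).
\end{equation}
The event $E$ does not depend on the split, and both integrands are convex in $W$. So (\ref{final}) also holds for $W=W_n$. Markov's inequality and (\ref{bad}) prove (a) and (b).

For (c), we bound the contribution of $E^c$. The inequality $|\mathrm{Ch}_j(y)|\le(2\max\{1,|y|\})^j$ gives $|q(x)|\le e^{D(2+x)}$ for $x\ge0$. If $d_{\max}$ is the maximum degree, then
\[
|W|\le2n^2\exp(2D+2Dd_{\max}/\Lambda).
\]
Each degree is stochastically dominated by a binomial variable with mean at most $Bnp$. For large $n$ we have $8D/\Lambda\le1$, and so $\E\exp(8Dd_{\max}/\Lambda)\le ne^{2D}$. Thus $\E W^4\le16n^9e^{10D}$ under both hypotheses. Since $D+\log n=o(\lambda)$, Cauchy--Schwarz and (\ref{bad}) show that $\E[W^2;E^c]$ decays faster than any power of $n$. Part (c) now follows from (\ref{final}). \qed

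\subsection{Proof of Corollary \ref{cor}}

Suppose $\eps_n=o(\rho_n)$. The density $1+\sqrt2\,\eps_n\cos(2\pi x_1)$ is antisymmetric and satisfies $H_1$ for large $n$. Theorem \ref{thm1} gives the first limit.

Suppose $\eps_n=\omega(\rho_n)$. The upper bound on $D$ is equivalent to $R^s\le\rho_n$. Put $\delta_n=(\rho_n/\eps_n)^{1/(2s)}$. For every $f\in\mathcal{F}_s$,
\[
\sum_{|\xi|>\delta_n/R}|\hat f(\xi)|^2\le B^2(R/\delta_n)^{2s}\le B^2\rho_n\eps_n=o(\eps_n^2).
\]
Thus Theorem \ref{thm4} applies to every sequence of alternatives in (\ref{hyp}). Both errors of the test $I[W_n>\eps_n\rho_n]$ therefore tend to zero, uniformly over $H_1$. This test lies in $\mathcal{T}(D,2)$ and uses only counts of connected graphs with at most $D$ edges. \qed

\end{document}
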